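# End-to-End Contrastive Training Needs a Tower of Iterations Without Pairwise Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wen (2020) proved that gradient descent on two wide ReLU encoders reaches an approximate stationary point of the contrastive loss in polynomial time when all samples are pairwise separated. That paper asks whether separation between groups of samples is enough, as it is in supervised learning. We show that it is not. With $n$ samples, any number of iterations that guarantees average gradient norm $\varepsilon$ on all such training sets is at least a tower of $n/2$ exponentials in $\Omega(1/\varepsilon)$. This holds at every depth, for every number of negative samples, and from the standard random initialization, once the width is large. If the stopping time may depend on the data, then $\mathrm{poly}(1/\varepsilon)$ iterations suffice for each fixed $n$, but the degree must grow with $n$: on $n/2$ mutually orthogonal pairs, none of the first $\varepsilon^{-n/4}$ iterates is $\varepsilon$-stationary.

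## 1 Introduction

In instance discrimination, a query encoder and a key encoder are trained together so that each sample matches its own key and no other. The loss of a sample with query $q$, own key $k_0$ and negative keys $k_1,\dots,k_k$ is

$$-\log\frac{\exp(q^\top k_0)}{\sum_{j=0}^k\exp(q^\top k_j)} .$$

This is non-convex even as a function of the network outputs. Wen (2020) showed that gradient descent on over-parameterized encoders still brings the time-averaged output gradient below $\varepsilon$ in $\mathrm{poly}(n,1/\delta,1/\varepsilon)$ iterations, where $\delta$ is the smallest distance between two samples.

Unlabeled data often contain near-duplicates, so $\delta$ can be tiny. In supervised learning this does no harm, because only samples with different labels need to be separated (Chen et al., 2019). Section 3.3 of Wen (2020) raises the corresponding question: *does the convergence theorem survive if only groups of samples are separated?*

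One might expect so. The theorem concerns stationarity, and two samples that the encoders cannot tell apart contribute almost no gradient. We show that near-duplicates at many scales behave very differently.

- **A horizon fixed in advance must be a tower.** For every $T$ there are $n$ points on a circle whose average gradient norm after $T$ steps is $\Omega(1/\log\log\cdots\log T)$, with $n/2$ logarithms (Theorem 4.2).
- **Every stopping rule needs exponential time.** With groups of size two at mutual distance $\sqrt2$, the gradient norm can exceed $\varepsilon$ at each of the first $\varepsilon^{-n/4}$ steps (Theorem 4.3).
- **A data-dependent horizon avoids the tower.** For fixed $n$ and at least two hidden layers, every training set has a good horizon of size $\mathrm{poly}(1/\varepsilon)$ (Theorem 4.4).

## 2 Related Work

### Unsupervised Contrastive Learning

The closest work is Wen (2020), whose model, algorithm and measure of progress we keep. Merad et al. (2020) prove convergence for a single encoder, again under pairwise separation. Simon et al. (2023) show that self-supervised models learn in discrete stages, as our examples do. Anil et al. (2024) show that the tangent kernel can drift under dot-product losses when the training time grows with the width. We fix the training time first.

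Yan et al. (2025) prove PLS- and CLS-hardness of finding local optima of weighted triplet objectives, and obtain instances on which local search takes exponential time. Their reductions choose the triplets and the weights. Here the loss is fixed and only the inputs are chosen.

### Optimization of Deep Learning

Our passage to infinite width uses the neural tangent kernel (Jacot et al., 2018; Arora et al., 2019) and the perturbation method of Allen-Zhu et al. (2019). Gradient descent can take exponential time on specially built chains of saddles (Du et al., 2017) and on deep scalar linear networks (Shamir, 2019). We know of no earlier super-exponential lower bound for contrastive training, and of no earlier lower bound in Wen's setting.

We also borrow the following ideas:

- the non-smoothness of the ReLU tangent kernel on the diagonal (Bietti and Mairal, 2019);
- eigenvalue bounds from Hadamard powers (Oymak and Soltanolkotabi, 2019);
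- conservation of the imbalance between two factors (Du et al., 2018; Min et al., 2021);
- comparison for cooperative systems (Smith, 1995).

Lemma 4.7(c) says that the softmax weights become nearly doubly stochastic. Sander et al. (2022) observed a similar effect empirically in attention layers.

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. For a sequence, $\partial x^{(t)}=x^{(t+1)}-x^{(t)}$, and we usually omit $t$. The $j$-fold iterates of $x\mapsto\max\{1,\log x\}$ and of $\exp$ are $\log^{(j)}$ and $\exp^{(j)}$. Unless stated otherwise, $c,C>0$ and the constants in $O(\cdot)$ and $\asymp$ depend only on the sample size $n$ and the depth $L$.

### 3.2 Problem Setup

**Definition 3.1 (Encoders).** The query encoder is $f_W(x)=W_L\sigma(W_{L-1}\cdots\sigma(W_0x))$, with ReLU activation $\sigma$, width $m$ and output dimension $d$. The entries of $W_0,\dots,W_{L-1}$ are initialized independently from $\mathcal N(0,2/m)$, and those of $W_L$ from $\mathcal N(0,1/d)$. The key encoder $f_\theta$ is an independent copy. The matrices $Q$ and $K$ have rows $q_i=f_W(x_i)$ and $k_i=f_\theta(x_i)$.

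**Definition 3.2 (Contrastive loss).** Fix $1\le k\le n-1$. The loss is $F(QK^\top)$, where

$$F(Z)=\frac1n\sum_{i=1}^n\mathbb E\log\Big(1+\sum_{j\in N}e^{s_{ij}}\Big),\qquad s_{ij}=Z_{ij}-Z_{ii},$$

and $N$ is a uniform $k$-subset of $[n]\setminus\{i\}$. Put $G=\nabla F(QK^\top)$, and $w_{ij}=G_{ij}$ for $i\ne j$.

End-to-end training is gradient descent on $(W,\theta)$ with step size $\mu d/m$, where $0<\mu\le1$. Wen's theorem takes $\mu=\Theta(\varepsilon^2\delta^2/(n^7L^2k))$ and $T=\Theta(n^{10}L^2k/(\delta^3\varepsilon^4))$. It covers all $m$ above a threshold, with $d=\Omega(\log^2m)$.

A statement holds *at large width* if its probability tends to one as $m\to\infty$, with the data, $\mu$ and $T$ fixed, whenever $d\to\infty$ and $d=o(m)$. This includes $d=\Theta(\log^2m)$.

### 3.3 Assumptions

**Assumption 1 (Normalization).** Every $x_i$ is a unit vector.

**Assumption 2 (Group separation).** The samples are partitioned into groups of diameter at most $1/10$. Samples in different groups are at distance at least $1$.

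The constants are immaterial, since our groups can be made arbitrarily tight.

## 4 Main Theory

**Definition 4.1 (loss-vectors).** Following Wen (2020), $\mathbf{loss}=(GK,G^\top Q)$ is the gradient of the loss with respect to the outputs $(Q,K)$.

**Theorem 4.2 (Tower lower bound).** Let $L\ge1$ and $n=2h$. There is $c=c(n,L)>0$ with the following property. For every $k$, every $\mu\in(0,1]$ and every $T\geq1$, there are $n$ distinct points in $\mathbb R^2$ satisfying Assumptions 1 and 2 such that, at large width,

$$\frac1T\sum_{t<T}\|\mathbf{loss}^{(t)}\|\ \ge\ \frac{c}{\log^{(h)}(\mu T)} .$$

Hence any $(\mu,T)$ that guarantees an average of at most $\varepsilon<c$ on all such training sets has

$$T\ge\exp^{(n/2)}(c/\varepsilon).$$

Wen's theorem chooses $\mu$ and $T$ before seeing the data, so it does not extend to group separation. The hard set in Theorem 4.2 is a single group and depends on $T$. The next example has many groups and defeats every stopping rule.

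**Theorem 4.3 (Every iterate).** For each $L\ge1$ there is $C_L$ such that the following holds for even $n\ge4$, every $k$, and all $\varepsilon,\mu\le n^{-C_L}$. There are $n$ unit vectors in $\mathbb R^n$, forming $n/2$ mutually orthogonal pairs of diameter at most $\sqrt\varepsilon$, such that at large width

$$\|\mathbf{loss}^{(t)}\|>\varepsilon\qquad\text{for all } t\le\varepsilon^{-n/4}/\mu .$$

The smallest distance in this example is $\delta\asymp\varepsilon^{n/4}$. Wen's total training time is $\mu T=\Theta(n^3/(\delta\varepsilon^2))$. For such step sizes its exponent of $1/\delta$ is therefore optimal, even if arbitrary factors $\mathrm{poly}(n/\varepsilon)$ are allowed.

**Theorem 4.4 (Data-dependent horizon).** Let $L\ge2$. There is $p=p(n,L)$ such that for every $\varepsilon\le1/2$ some step size $\mu$ has the following property. Every training set of $n$ unit vectors has a horizon $T\le\varepsilon^{-p}$ for which $\frac1T\sum_{t<T}\|\mathbf{loss}^{(t)}\|\le\varepsilon$ at large width.

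Theorems 4.2 and 4.4 concern the same quantity. Exchanging the order in which the data and the horizon are chosen turns a polynomial into a tower.

### 4.1 Main Technical Lemmas

Let $\kappa(\rho)=\big(\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho\big)/\pi$. For two samples put $\rho_0=\langle x_i,x_j\rangle$ and $\rho_{l+1}=\kappa(\rho_l)$, and define

$$\Sigma_{ij}=\rho_L,\qquad H_{ij}=\frac12\sum_{l=0}^{L-1}\rho_l\prod_{r=l}^{L-1}\kappa'(\rho_r).$$

We write $\Sigma(\psi)$ and $H(\psi)$ for these values at angle $\psi$. The *kernel iteration* on $Q,K\in\mathbb R^{n\times2n}$ is

$$\partial Q=-\mu HGK,\quad\partial K=-\mu HG^\top Q,\qquad Q^{(0)}=(\Sigma^{1/2},0),\quad K^{(0)}=(0,\Sigma^{1/2}).\tag{4.1}$$

Put $D=\|H^{1/2}\mathbf{loss}\|$.

**Lemma 4.5 (Kernel limit).** Fix the data, $\mu$ and $t$. As $m,d\to\infty$ with $d=o(m)$, the value $\|\mathbf{loss}^{(t)}\|$ of the networks converges in probability to its value under (4.1).

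It therefore suffices to study (4.1), with a factor of two to spare in each inequality.

**Definition 4.6 (The hard set).** Let $\tau=\mu T$, let $A\geq1$ be a constant chosen later, and put

$$\ell_j=\log^{(j)}\tau,\qquad g_j=A\ell_j/\tau .$$

Place $x_1,\dots,x_n$ in order on the unit circle. The consecutive angular gaps $\Delta_1,\dots,\Delta_{n-1}$ are

$$g_h,\ \dots,\ g_2,\ g_1,\ g_2,\ \dots,\ g_h .$$

For this set, $\tilde O(\cdot)$ hides powers of $\log\tau$ that may depend on $n,L,A$. The constants $c,C$ do not depend on $A$. We use the coordinates

$$u_0=\tfrac12(q_1+q_n),\qquad u_a=q_{a+1}-q_a\quad(1\le a<n),$$

and define $v_0,v_a$ from the keys in the same way. Let $J$ be the permutation matrix that reverses $[n]$. For $y\in\mathbb R^{2n}$, its *even* and *odd* parts $y^{\rm e},y^{\rm o}$ are its projections on the $+1$ and $-1$ eigenspaces of $J\oplus J$. For $a,b\ge1$ define

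$$\phi_b=\sum_{j\le b<i}w_{ij}-\sum_{i\le b<j}w_{ij},\qquad P_{ab}=\begin{cases}\sum_{i>a,\ j\le b}w_{ij},&a\ge b,\\ \sum_{i\le a,\ j>b}w_{ij},&a<b,\end{cases}$$

and $\lambda_a=2(H(0)-H(\Delta_a))$. Thus $\phi_b$ is the net softmax weight that crosses gap $b$.

The next two lemmas assume that $\tau\ge\tau_0(n,L,A)$ and

$$\sum_{t<T}\mu\|\mathbf{loss}^{(t)}\|\le\tau .\tag{4.2}$$

If (4.2) fails, the bound in Theorem 4.2 already holds.

**Lemma 4.7 (Balance).** Up to time $T$:

(a) For $a\ge1$, $\|u_a\|+\|v_a\|=\tilde O(1)$ and $\|u^{\rm e}_a\|+\|v^{\rm e}_a\|=\tilde O(\tau^{-1/6})$.

(b) $\partial F\le-\mu D^2/2$. In particular, $F\le\log n$ and $\sum_{t<T}\mu D^2\le2\log n$.

(c) $\sum_{t<T}\mu\|\phi\|=\tilde O(\tau^{11/12})$.

**Lemma 4.8 (Comparison).** Define positive nondecreasing sequences by

$$\partial\alpha_a=\mu\lambda_a\sum_bP_{ab}\beta_b,\qquad\partial\beta_b=\mu\lambda_b\sum_aP_{ab}\alpha_a,\qquad\alpha^{(0)}_a=\beta^{(0)}_a=\Delta_a .\tag{4.3}$$

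Up to time $T$:

(a) $\frac12\alpha_a\le\|u_a^{\rm o}\|\le2\alpha_a$ and $\frac12\beta_a\le\|v_a^{\rm o}\|\le2\beta_a$.

(b) If $\alpha_a,\beta_a\le1$ for all $a$ in an interval of indices, then $P_{ab}\ge c$ for all $a,b$ in that interval.

## 5 Proof Techniques

### 5.1 Key Facts

**Fact 1 (Loss).** $F$ is convex and nonnegative, has bounded Hessian, and satisfies $F(0)\le\log n$. Also $G\mathbf1=0$, $w_{ij}>0$ and $\sum_{i\ne j}w_{ij}\le1$. Keeping only the sets $N$ that contain $j$ gives $F\ge s_{ij}/n^2$. So if $F\le\log n$, then every $s_{ij}\le n^2\log n$, and

$$w_{ij}\ge ce^{s_{ij}}\ge c'e^{s_{ij}+s_{ji}}=c'\exp\big(-\langle q_i-q_j,k_i-k_j\rangle\big).\tag{5.1}$$

**Fact 2 (Kernels).** With constants depending only on $L$,

$$H(\psi)=\tfrac L2-\tfrac{L(L+1)}{4\pi}\psi+O(\psi^2),\qquad\Sigma(\psi)=1-\tfrac12\psi^2+O(\psi^3).$$

Also $0\le H(\pi/2)<H(0)$ and $0\le\Sigma(\pi/2)<1$. Suppose all pairwise angles are at least $\psi$, and either $L\ge2$ or all angles are at most $\pi/2$. Then $\Sigma\succeq c\psi^3I$ and $H\succeq c\psi I$. The proof is in Appendix B.

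**Fact 3 (Speed and symmetry).** By Cauchy–Schwarz, for every $y\in\mathbb R^n$,

$$\|\partial(y^\top Q)\|,\ \|\partial(y^\top K)\|\le\mu\sqrt{y^\top Hy}\;D .\tag{5.2}$$

If a permutation matrix $J$ preserves the inner products of the data, induction on (4.1) gives $JQ=Q(J\oplus J)$, $JK=K(J\oplus J)$ and $JG=GJ$. For the hard set it follows that $u_0,v_0$ are even and $u_h,v_h$ are odd.

**Fact 4 (Gap coordinates).** For the hard set, let $U=EQ$ and $V=EK$ have rows $u_a$ and $v_a$, $0\le a<n$. Put $\Gamma=EHE^\top$ and $B=-E^{-\top}GE^{-1}$. Then $-B$ is the gradient of $F$ in the variable $M=UV^\top$, and

$$\partial U=\mu\Gamma BV,\qquad\partial V=\mu\Gamma B^\top U .\tag{5.3}$$

Angles add along the arc, so the linear term of $H(\psi)$ cancels in every off-diagonal entry of $\Gamma$. With $\lambda_0=\Gamma_{00}\asymp1$ and $\Lambda=\mathrm{diag}(\lambda_0,\dots,\lambda_{n-1})$, Fact 2 gives

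$$\Gamma=\Lambda+\tilde O(\tau^{-2}),\qquad\lambda_a\asymp\Delta_a\quad(a\ge1).$$

It also gives $\langle u_a,u_b\rangle=\langle v_a,v_b\rangle=\Delta_a\Delta_b+\tilde O(\tau^{-3})$ at time $0$, for $a,b\ge1$.

The entries of $E^{-1}$ are $\xi_{i0}=1$ and $\xi_{ia}=\mathbf 1\{i>a\}-\frac12$. Hence $B_{ab}=\sum_{i\ne j}w_{ij}\xi_{ia}(\xi_{ib}-\xi_{jb})$. So $B$ is bounded, its column $0$ vanishes, and

$$B_{0b}=\phi_b,\qquad B_{ab}=P_{ab}\pm\phi_b/2\qquad(a,b\ge1).\tag{5.4}$$

### 5.2 Proof Overview of Technical Lemmas

**Balance.** If $\phi$ stayed near a nonzero vector, the mean query $u_0$ and the key differences would amplify each other exponentially. The iteration is linear once $G$ is given, starts from an invertible matrix, and nearly preserves the determinant. So it cannot avoid an unstable direction, and polynomial bounds on the outputs limit how long an instability can last. Since $\phi$ varies slowly, it must be small most of the time.

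**Comparison.** The mean query may be polynomially large in $\tau$. It is even, however, so it does not appear in the equations for the odd parts. This is why the hard set is mirror-symmetric. When $\phi$ is small, (5.4) makes the odd equations close to (4.3), whose coefficients are nonnegative.

### 5.3 Proof Sketch of Theorem 4.2

A small output difference across a gap $g$ grows exponentially at a rate of order $g$. The central difference starts at size about $g_1$, so it reaches constant size in time about $\log(1/g_1)/g_1$. As it grows, it creates a difference of order at least $g_2/g_1$ across the next gap. That gap then needs time only $\log(g_1/g_2)/g_2$, and each further gap gains another logarithm.

With $g_j=A\log^{(j)}(\tau)/\tau$, every stage takes time $O(\tau/A)$. So the outputs differ by a constant across the smallest gap before time $\tau$. Producing that difference requires a total gradient of order $1/g_h$, which gives an average of order $1/\log^{(h)}\tau$. Appendix A.1 gives the full proof.

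## 6 Conclusion and Future Work

Group separation cannot replace pairwise separation in the convergence theory of end-to-end contrastive training. Three questions remain.

- We prove no upper bound for a horizon fixed in advance. We do not know whether a tower of height $O(n)$, or any finite horizon, works for all training sets.
- We do not quantify the width at which the lower bounds begin to hold. They exclude theorems that, like Wen's, use one horizon for all large widths. They do not cover horizons that grow with the width.
- The best exponent in Theorem 4.4 is at least linear in $n$ for small step sizes, while our proof gives a much larger one.

# Appendix

## A Proof of the Main Theorems

### A.1 Proof of Theorem 4.2

Suppose first that $\tau\ge\tau_0$. Take the hard set and assume (4.2). For $1\le j\le h$, gap number $a=h+j-1$ has length $g_j$. Put $y_j=\alpha_a+\beta_a$ for this $a$. Let $t_j$ be the first time at which $\max_{i\ge j}y_i\ge1$, so that $t_1\le\dots\le t_h$. By (4.3) and Lemma 4.8(b), for $t<\min\{t_j,T\}$,

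$$\partial y_j\ge c\mu g_jy_j,\qquad\partial y_{j+1}\ge c\mu g_{j+1}y_j\quad(j<h).\tag{A.1}$$

We show by induction that $\mu t_j\le Cj\tau/A$. We choose $A\ge2Ch$, so that all these times precede $T$.

Since $y_1^{(0)}=2g_1\geq1/\tau$, the first inequality in (A.1) gives $\mu t_1\le C\ell_1/g_1=C\tau/A$.

For the inductive step we may assume $t_{j+1}>t_j$. Then $y_j\ge1$ at time $t_j$. Let $t'$ be the last time at which $y_j\le1/8$. By Lemma 4.8(a), $\|u_a^{\rm o}\|+\|v_a^{\rm o}\|$ rises from at most $1/4$ to at least $1/2$ between $t'$ and $t_j$. By (5.2), Cauchy–Schwarz and Lemma 4.7(b),

$$\frac14\le2\sqrt{\lambda_a}\sum_{t'\le t<t_j}\mu D\le C\sqrt{g_j\,\mu(t_j-t')} .$$

Thus $\mu(t_j-t')\ge c/g_j$. Summing the second inequality in (A.1) over $t'<t<t_j$ gives

$$y_{j+1}^{(t_j)}\ge c\,g_{j+1}/g_j\ge c/\ell_j .$$

The first inequality in (A.1), applied with index $j+1$, now gives

$$\mu(t_{j+1}-t_j)\le C\ell_{j+1}/g_{j+1}=C\tau/A .$$

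This completes the induction.

At time $t_h$ we have $\|u_{n-1}\|+\|v_{n-1}\|\ge1/2$, while the initial value is $o(1)$. Row $n-1$ of $\Gamma$ has norm $O(g_h)$, and $\|BV\|+\|B^\top U\|\asymp\|\mathbf{loss}\|$. So (5.3) yields

$$\frac14\le Cg_h\sum_{t<T}\mu\|\mathbf{loss}^{(t)}\|=CA\,\ell_h\cdot\frac1T\sum_{t<T}\|\mathbf{loss}^{(t)}\| .$$

If $\tau<\tau_0$, use any fixed $n$ distinct points in a short arc. Then $\Sigma\succ0$ and $G\ne0$, so $\|\mathbf{loss}^{(0)}\|\ge c$. While $\mu t\le1$, the outputs move by $O(\mu t)$. Hence $\|\mathbf{loss}^{(t)}\|\ge c/2$ while $\mu t\le c'$. These steps form at least a fraction $\min\{1,c'/\tau_0\}$ of all steps. Lemma 4.5 finishes the proof in both cases. ∎

### A.2 Proof of Theorem 4.3

In this subsection $c$ and $C$ depend only on $L$, and "poly" means a factor of at most $n^C$. We choose $C_L$ last. With $h=n/2$ and $\psi_j=\varepsilon^{j/2}$, the samples are

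$$x_{j,\pm}=\cos(\psi_j/2)\,e_j\pm\sin(\psi_j/2)\,e_{h+j},\qquad1\le j\le h .$$

**Step 1. Dynamics within a pair.** Write $q_{j,\pm}=\bar q_j\pm u_j$ and $k_{j,\pm}=\bar k_j\pm v_j$. Apply Fact 3 to the swap of pair $j$. It shows that $u_j,v_j$ are orthogonal to all $\bar q_l,\bar k_l$, and to $u_l,v_l$ for $l\ne j$.

Put $z_j=\langle u_j,v_j\rangle$ and $\bar Z=\bar Q\bar K^\top$. For a sample $i$ in pair $j$, the value $s_{ii'}$ is $-2z_j$ if $i'$ is its partner. It is $\bar Z_{jl}-\bar Z_{jj}-z_j$ if $i'$ lies in a pair $l\ne j$.

The vector with entries $\pm1$ on pair $j$ and zeros elsewhere is an eigenvector of $H$, with eigenvalue $\nu_j=H(0)-H(\psi_j)\asymp\psi_j$. It is also an eigenvector of $G$ and $G^\top$, with eigenvalue $-a_j$. Here $a_j$ is $\sum_{i'\ne i}w_{ii'}$ plus the weight from $i$ to its partner. Hence

$$\partial u_j=\mu\nu_ja_jv_j,\qquad\partial v_j=\mu\nu_ja_ju_j .$$

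Each step multiplies $y_j=\frac12\|u_j+v_j\|^2$ by $(1+\mu\nu_ja_j)^2$, while $\frac12\|u_j-v_j\|^2$ decreases. Both start at the same value, which is of order $\psi_j^2$. So $z_j$ is nonnegative and nondecreasing, and $y_j-1\le2z_j\le y_j$.

Let $w^\times$ be the total weight between different pairs. The definition of $F$, and projection of $\mathbf{loss}$ on the eigenvector above, give

$$\frac{e^{-y_j}}{2n^2}\le a_j\le Ce^{-y_j}+w^\times,\qquad\|\mathbf{loss}\|\ge a_j\sqrt{y_j} .\tag{A.2}$$

**Step 2. Different pairs separate.** We claim that

$$w^\times\le\mathrm{poly}/(1+\mu t).\tag{A.3}$$

Write $F=F^\times+\frac{k}{h(n-1)}\sum_j\log(1+e^{-2z_j})$. Then $F^\times$ is the average over $(i,N)$ of $\log(1+\chi S)$. Here $S$ is the sum of $e^{\bar Z_{jl}-\bar Z_{jj}}$ over the negatives outside the pair $j$ of $i$. The factor $\chi$ is $1/(2\cosh z_j)$ if $N$ contains the partner of $i$, and $e^{-z_j}$ otherwise. Thus $F^\times$ is nonincreasing in each $z_j\ge0$.

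The weight $w^\times$ is the same average of $\chi S/(1+\chi S)$. Since $x/(1+x)\le1-e^{-x}\le x$ for $x\geq0$, Fact 1 gives

$$w^\times\le F^\times\le\mathrm{poly}\cdot w^\times\qquad\text{whenever }F\le\log n .$$

The means $\bar Q,\bar K$ follow the update rule in (4.1) with $\bar G=\nabla_{\bar Z}F^\times$ and with $\bar H$, the matrix of $2\times2$ block averages of $H$. We have $w^\times/n\le\|\bar G\|\le2w^\times$. By Fact 2, $\bar H$ and the block average $\bar\Sigma$ are each a nonnegative multiple of $\mathbf{11}^\top$ plus a diagonal matrix with entries at least $c$. Their eigenvalues lie in $[c,Cn]$. Define $\bar D$ from $\bar H,\bar G,\bar Q,\bar K$ as $D$ was defined.

We prove $\partial F^\times\le-\mu\bar D^2/2$ by induction. Suppose it holds before time $t$. Then $F\le\log n$ and $\sum\mu\bar D^2\le2\log n$ up to time $t$.

In the increment of $\bar K^\top\bar H^{-1}\bar K-\bar Q^\top\bar H^{-1}\bar Q$, the terms linear in $\mu$ cancel. So this matrix has moved by at most $\sum\mu^2\bar D^2\le2\mu\log n$. Initially it has $h$ eigenvalues of size at least $c/n$. By Weyl's inequality, $\bar K\bar K^\top\succeq I/\mathrm{poly}$ up to time $t$.

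Hence $\bar D\ge F^\times/\mathrm{poly}$, and $\partial(1/F^\times)\ge\mu/\mathrm{poly}$ before time $t$. This gives (A.3) at time $t$.

Put $r^2=\|\bar Q\|^2+\|\bar K\|^2$. Cauchy–Schwarz gives $r^2\le\mathrm{poly}\cdot(1+\mu t)$, so $w^\times r^2\le\mathrm{poly}$. Since $\bar D\le\mathrm{poly}\cdot w^\times r$,

$$\|\partial\bar Z\|\le\mathrm{poly}\cdot\mu r\bar D\le\mathrm{poly}\cdot\mu\le\tfrac12 .$$

Now use monotonicity in $z$, together with $\log(1+x)\le x$ and $e^x\le1+x+x^2$ for $|x|\le1$. We obtain

$$\partial F^\times\le\langle\bar G,\partial\bar Z\rangle+4w^\times\|\partial\bar Z\|^2\le-\mu\bar D^2+\mathrm{poly}\cdot\mu^2\bar D^2 .$$

This closes the induction and proves (A.3).

**Step 3. Some pair is always active.** While $y_j\le1$, (A.2) gives $\partial\log y_j\ge c\mu\psi_j/n^2$. Also $\log y_j^{(0)}\ge-Cn\log(1/\varepsilon)$. Hence $y_j\ge1$ once $\mu t\ge\varepsilon^{-1/4}/\psi_j$.

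Put $Y=\frac78\log(1/\varepsilon)$. We always have $\partial\log y_j\le C\mu\psi_ja_j$. So the step at which $y_j$ first exceeds $Y$ adds at most $C\sqrt\varepsilon$ to $\log y_j$. By (A.2) and (A.3), all later steps with $\mu t\le\varepsilon^{-3/4}/\psi_j$ together add at most

$$C\varepsilon^{1/8}+\mathrm{poly}\cdot\sqrt\varepsilon\log(1/\varepsilon).$$

So $y_j\le Y+1$ up to that time. By (A.2),

$$\|\mathbf{loss}\|\ge c\,\varepsilon^{7/8}/n^2\ge2\varepsilon\qquad\text{for }\mu t\in[\varepsilon^{-1/4}/\psi_j,\ \varepsilon^{-3/4}/\psi_j].$$

These $h$ intervals are adjacent, and the last ends after $\varepsilon^{-n/4}$. Before the first one, $c\varepsilon\le y_1\le Y+1$, and (A.2) gives the same bound. Apply Lemma 4.5. ∎

### A.3 Proof of Theorem 4.4

Let $\tau_r=(C_0/\varepsilon)^{3\cdot64^r}$ for $0\le r\le n^2$, where $C_0$ is large, and let $\mu=\tau_{n^2}^{-2}$. The intervals $(\tau_r^{-8},\tau_r^{-1/8})$ are disjoint, so one of them contains no pairwise angle. Call the corresponding value $\tau$, and put $T=\lceil\tau/\mu\rceil\le\varepsilon^{-p}$. Being at angle at most $\tau^{-8}$ is then an equivalence relation on the samples.

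As long as $\partial F\le-\mu D^2/2$, (5.2) keeps the outputs of size $O(\sqrt\tau)$. On any ball of such a radius, $\mathbf{loss}$ is $O(\tau)$-Lipschitz in $(Q,K)$. Since $\mu\le\tau^{-2}$, the descent inequality persists up to time $T$. Hence $\sum_{t<T}\mu D=O(\sqrt\tau)$.

For equivalent $i,j$, Fact 2 and (5.2) give $\|q_i-q_j\|+\|k_i-k_j\|=O(\tau^{-7/2})$. Swapping rows $i,j$ of $(Q,K)$ swaps those rows of $\mathbf{loss}$. So these two rows differ by $O(\tau^{-5/2})$.

Form $\mathbf{loss}'$ and $H'$ by replacing every index with a representative of its class. By Cauchy–Schwarz and Fact 2, $\|H-H'\|=O(\tau^{-4})$. Fact 2 applied to the representatives gives

$$\langle\mathbf{loss}',H'\mathbf{loss}'\rangle\ge c\,\tau^{-1/8}\|\mathbf{loss}'\|^2 .$$

Therefore $\|\mathbf{loss}\|\le C\tau^{1/16}(D+\tau^{-5/2})$. The average over $t<T$ is $O(\tau^{-7/16})\le\varepsilon/2$. Apply Lemma 4.5. ∎

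## B Auxiliary Lemmas

**Proof of Fact 2.** We have $\kappa(\cos\psi)=\cos\psi+O(\psi^3)$ and $\kappa'(\cos\psi)=1-\psi/\pi$. So $\arccos\rho_l=\psi+O(\psi^2)$ at every layer, which gives the expansions. At angle $\pi/2$, every $\rho_l$ lies in $[0,1)$.

The Taylor coefficients of $\kappa'(\rho)=\frac12+\frac1\pi\arcsin\rho$ are nonnegative, and of order $p^{-3/2}$ in odd degree $p$. Those of $\kappa$ are nonnegative, and of order $p^{-5/2}$ in even degree.

Let $R$ be the matrix of the values $\rho_{L-1}$. It is positive semidefinite with unit diagonal. Since $0\le\kappa(\rho)\le(1+\rho)/2$, the hypotheses put its other entries in $[0,1-c\psi^2]$. Its Hadamard powers therefore satisfy $R^{\circ p}\succeq I/2$ for $p\ge C\psi^{-2}$. Summing the two series entrywise gives

$$\Sigma=\kappa(R)\succeq c\psi^3I,\qquad H\succeq\tfrac12R\circ\kappa'(R)\succeq c\psi I .\qquad∎$$

**Proof of Lemma 4.5.** All estimates below hold with probability tending to one. Let $h_{i,l}$ be the hidden states, with $h_{i,-1}=x_i$. Let $D_{i,l}$ be the diagonal activation matrices, and put $N_{i,l}=D_{i,L-1}W_{L-1}\cdots W_{l+1}D_{i,l}$. At initialization write $W_L=d^{-1/2}\Xi$, where $\Xi$ is standard Gaussian.

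The hidden weight matrices have bounded operator norm, and the law of large numbers gives $\langle h_{i,l},h_{j,l}\rangle\to\rho_{l+1}$. Since $d\to\infty$, the initial outputs satisfy $QQ^\top\to\Sigma$, $KK^\top\to\Sigma$ and $QK^\top\to0$.

Theorem 3.1 of Arora et al. (2019) says that the tangent kernel of a scalar-output ReLU network converges in probability at initialization. In our notation, for an independent standard Gaussian vector $\zeta$,

$$\langle h_{i,L-1},h_{j,L-1}\rangle+\frac2m\sum_{l<L}\langle h_{i,l-1},h_{j,l-1}\rangle\,\zeta^\top N_{i,l}N_{j,l}^\top\zeta\ \longrightarrow\ \Sigma_{ij}+2H_{ij} .$$

Let $N$ be any matrix of bounded operator norm that is independent of $\Xi$. The Hanson–Wright inequality and a net of size $e^{O(d)}$ give

$$\|\Xi N\Xi^\top-\mathrm{tr}(N)I_d\|_{\rm op}=o(m).$$

The same holds with $\zeta^\top$ in place of $\Xi$. Let $\mathcal J_i(W)$ be $\sqrt{d/m}$ times the Jacobian of $f_W(x_i)$ in $W$. Its last-layer block has norm $o(1)$, so the two displays imply

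$$\|\mathcal J_i\mathcal J_j^\top-H_{ij}I_d\|_{\rm op}=o(1)\qquad\text{at initialization.}$$

Next we show that $\mathcal J_i$ changes by $o(1)$ in operator norm, uniformly over $\|W-W^{(0)}\|=O(\sqrt{d/m})$. In this ball each preactivation vector moves by $o(1)$. Its initial coordinates are conditionally independent Gaussians of variance $(2+o(1))/m$. So at most $s=o(m)$ of them change sign.

Expand the change of $\sqrt{d/m}\,W_LN_{i,l}$ as a telescoping sum, with the initial factors on the left. Terms in which a weight matrix changes are $o(1)$. A term in which an activation matrix changes is at most $Cm^{-1/2}\|\Xi N\Pi\|_{\rm op}$. Here $N$ is as above and $\Pi$ projects on $s$ coordinates. The standard norm bound for Gaussian matrices and a union bound over $\Pi$ give

$$\max_\Pi\|\Xi N\Pi\|_{\rm op}=O\big(\sqrt d+\sqrt{s\log(em/s)}\big)=o(\sqrt m).$$

This proves the claim about $\mathcal J_i$. The key encoder is treated identically.

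While the outputs are bounded, one gradient step moves the parameters by $O(\sqrt{d/m})$. Integrating the Jacobians along the step gives

$$\partial Q=-\mu HGK+o(1),\qquad\partial K=-\mu HG^\top Q+o(1).$$

By induction this holds for any fixed number of steps. Under (4.1), the Gram matrix of all queries and keys is updated by a continuous map, and $\|\mathbf{loss}\|$ is a continuous function of it. The lemma follows. ∎

## C Proof of the Balance Lemma

Put $p_b=\langle u_0,v_b\rangle$ for $b\ge1$.

### C.1 The Mean Query

Row $a\geq1$ of $\Gamma$ has norm $\tilde O(1/\tau)$. So (4.2) and (5.3) give $\|u_a\|+\|v_a\|=\tilde O(1)$ for $a\ge1$, and $\|u_0\|+\|v_0\|=O(\tau)$. Since column $0$ of $B$ vanishes, $BV=\tilde O(1)$ and

$$\partial u_0=\mu\lambda_0\sum_b\phi_bv_b+\mu\tilde O(\tau^{-2}).\tag{C.1}$$

Row $b\geq1$ of $B^\top U$ is $\phi_bu_0+\tilde O(1)$. Hence (4.2) also gives

$$\sum_{t<T}\mu\|\phi\|\,\|u_0\|=\tilde O(\tau).\tag{C.2}$$

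View $F$ as a convex function of $p$, with the entries $M_{ab}$ for $a,b\ge1$ frozen. Its gradient is $-\phi$, and its value at $p=0$ is $\tilde O(1)$. We have $s_{b,b+1}=p_b+\tilde O(1)$ and $s_{b+1,b}=-p_b+\tilde O(1)$, so Fact 1 gives $F\ge c\|p\|-\tilde O(1)$. There is therefore a minimizer $p^*=\tilde O(1)$, and convexity gives

$$\langle\phi,p\rangle\le\langle\phi,p^*\rangle\le\tilde O(\|\phi\|).$$

By Taylor's formula and (C.1),

$$\partial\|u_0\|^3\le3\|u_0\|\langle u_0,\partial u_0\rangle+3(\|u_0\|+\|\partial u_0\|)\|\partial u_0\|^2\le\mu\,\tilde O(1+\|\phi\|\,\|u_0\|).$$

Summing and using (C.2), we obtain $\|u_0\|=\tilde O(\tau^{1/3})$.

### C.2 The Even Parts

For $a,b\ge1$, equation (5.3) now reads

$$\partial u_a=\mu\lambda_a\sum_{b\ge1}B_{ab}v_b+\mu\tilde O(\tau^{-2}),$$

$$\partial v_b=\mu\lambda_b\Big(\phi_bu_0+\sum_{a\ge1}B_{ab}u_a\Big)+\mu\tilde O(\tau^{-5/3}).$$

Both increments are $\mu\tilde O(\tau^{-2/3})$. Put

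$$\Psi=\sum_{a\ge1}\big(\|u_a^{\rm e}\|^2+\|v_a^{\rm e}\|^2\big)/\lambda_a ,$$

which is initially $o(1)$. Since $u_0$ is even,

$$\partial\Psi=4\mu\sum_{a,b\ge1}B_{ab}\langle u_a^{\rm e},v_b^{\rm e}\rangle+2\mu\langle\phi,p\rangle+\mu\tilde O(\tau^{-1/3}).$$

The vectors $u_h,v_h$ of the central gap are odd, and every other gap is at most $g_2$. So the first term is at most $C\mu g_2\Psi$. By (C.1), the second is at most $\lambda_0^{-1}\partial\|u_0\|^2+\mu\tilde O(\tau^{-5/3})$. Summing,

$$\Psi^{(t)}\le\tilde O(\tau^{2/3})+Cg_2\sum_{t'<t}\mu\Psi^{(t')} .$$

Since $e^{Cg_2\tau}=(\log\tau)^{CA}$, Grönwall's inequality gives $\Psi=\tilde O(\tau^{2/3})$. As $\lambda_a=\tilde O(1/\tau)$, this proves part (a).

### C.3 Descent

By (5.2), $\|\partial u_a\|,\|\partial v_a\|\le\mu\sqrt{\lambda_a}\,D$. The loss depends only on the entries $M_{ab}$ with $b\ge1$. For these,

$$\partial M_{ab}=\langle\partial u_a,v_b\rangle+\langle u_a+\partial u_a,\partial v_b\rangle=\tilde O(\tau^{-1/6})\,\mu D .\tag{C.3}$$

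For $a=0$ we used that $\partial u_0$ is even, together with part (a) and $\|u_0\|=\tilde O(\tau^{1/3})$.

Moreover, $\langle B,\partial M\rangle=\mu D^2+\langle B,\partial U\,\partial V^\top\rangle$, and the last term is $\tilde O(\tau^{-1/2})\mu^2D^2$. Since $F$ has bounded Hessian,

$$\partial F\le-\mu D^2+\tilde O(\tau^{-1/3})\mu^2D^2 .$$

This proves part (b).

The vector $\phi$ is Lipschitz in the entries appearing in (C.3), and $\sum\mu D=O(\sqrt\tau)$. Therefore

$$\sum_{t<T}\|\partial\phi\|=\tilde O(\tau^{1/3}).\tag{C.4}$$

### C.4 The Net Weights

Stack $\Lambda^{-1/2}U$ on top of $\Lambda^{-1/2}V$ to form a square matrix $X$ of order $2n$. Then $X^{(t+1)}=(I+\mu S_t)X^{(t)}$, where $S_t$ has zero diagonal blocks. Its other two blocks equal $\Lambda^{1/2}B\Lambda^{1/2}$ and its transpose, up to errors $\tilde O(\tau^{-3/2})$. Column $0$ of $B$ vanishes, so $\|S_t\|=O(\sqrt{g_1})$. The block structure then gives

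$$\det(I+\mu S_t)\ge1-C\mu^2g_1 .$$

By Fact 2, $|\det X^{(0)}|\ge\tau^{-C}$. Since $g_1\tau=A\log\tau$, it follows that $|\det X^{(t)}|\ge\tau^{-CA}$ for all $t\le T$. Also $\|X^{(t)}\|=O(\tau)$. Hence

$$\big\|X^{(t')}(X^{(t)})^{-1}\big\|_{\rm op}\le\tau^{CA}\qquad(t\le t'\le T).\tag{C.5}$$

Cut time into consecutive windows of $\lceil\tau^{7/12}/\mu\rceil$ steps. Consider a complete window $\mathcal I$. Let $\bar\phi$ be the value of $\phi$ at its start, and put $\omega_{\mathcal I}=\sum_{t\in\mathcal I}\|\partial\phi\|$.

Let $\bar S$ be the symmetric matrix with zero diagonal blocks whose upper block has entries $\sqrt{\lambda_0\lambda_b}\,\bar\phi_b$ at positions $(0,b)$ and zeros elsewhere. Its eigenvalues are $s$, $-s$ and zeros, where $s\ge c\tau^{-1/2}\|\bar\phi\|$ and $\mu s\le1$. Throughout the window,

$$\|S_t-\bar S\|_{\rm op}=\tilde O(\tau^{-1/2}\omega_{\mathcal I}+\tau^{-1}).\tag{C.6}$$

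Suppose the left side of (C.6) is at most $s/4$ throughout the window. Split any vector into its component $x$ along the top eigenvector of $\bar S$ and an orthogonal remainder of norm $y$. If $y\le x$, then multiplying by $I+\mu S_t$ produces components with

$$x'\ge(1+\mu s/2)x,\qquad y'\le y+\mu sx/2\le x' .$$

So the product over the window has norm at least $(1+\mu s/2)^{|\mathcal I|}$. Then (C.5) forces $s=\tilde O(\tau^{-7/12})$.

Otherwise $s$ is at most four times the right side of (C.6). In both cases,

$$\|\phi\|=\tilde O(\omega_{\mathcal I}+\tau^{-1/12})\qquad\text{throughout }\mathcal I .$$

The final incomplete window contributes $O(\tau^{7/12})$ to $\sum\mu\|\phi\|$. By (C.4),

$$\sum_{t<T}\mu\|\phi\|=\tilde O\big(\tau^{7/12}\cdot\tau^{1/3}+\tau^{11/12}\big)=\tilde O(\tau^{11/12}).$$

This proves part (c). ∎

## D Proof of the Comparison Lemma

**Part (a) implies part (b) at the same time.** By part (a) and Lemma 4.7(a), $\|u_a\|,\|v_a\|\le3$ on the given interval. The sum $P_{ab}$ contains the term $w_{a+1,b}$ if $a\ge b$, and the term $w_{a,b+1}$ if $a<b$. The two samples in this term are separated only by gaps in the interval. So (5.1) gives $P_{ab}\ge c$.

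We prove part (a) by induction. Suppose it holds up to time $t$.

**Step 1. The ratio of any two of the numbers $\alpha_a,\beta_b$ is $\tilde O(1)$ up to time $t$.** Let $t_*$ be the first time at which one of them reaches $1$. Before $t_*$, every $P_{ab}$ lies in $[c,1]$. So by (4.3) and its initial condition, up to time $\min\{t,t_*\}$,

$$\alpha_a/\Delta_a\asymp\alpha_h/g_1,\qquad\beta_a/\Delta_a\asymp\beta_h/g_1 .$$

In this phase $\partial\alpha_h\asymp\mu g_1\beta_h$ and $\partial\beta_h\asymp\mu g_1\alpha_h$. The ratio $\alpha_h/\beta_h$ starts at $1$. It decreases when above a large constant and increases when below a small one. In between, one step changes it by a factor $1+o(1)$. Thus $\alpha_h\asymp\beta_h$, and all the ratios are $O(g_1/g_h)=O(\log\tau)$.

From $t_*$ on, all the numbers are at least $c/\log\tau$, because they are nondecreasing. They are $\tilde O(1)$ by the induction hypothesis and Lemma 4.7(a). This completes Step 1.

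**Step 2. The accumulated error is small.** Put $\epsilon=\|\phi\|/\tau+\tau^{-2}$. Since $u_0^{\rm o}=v_0^{\rm o}=0$, equations (5.3) and (5.4) and Step 1 give

$$\partial u_a^{\rm o}=\mu\lambda_a\sum_bP_{ab}v_b^{\rm o}+\mu\tilde O(\epsilon)\alpha_a,\qquad\partial v_b^{\rm o}=\mu\lambda_b\sum_aP_{ab}u_a^{\rm o}+\mu\tilde O(\epsilon)\beta_b .$$

Let $e$ be the unit vector along $u_h^{(0)}+v_h^{(0)}$, which is odd. Define

$$R=\max_a\max\Big\{\frac{\|u_a^{\rm o}\|}{\alpha_a},\frac{\|v_a^{\rm o}\|}{\beta_a}\Big\},\qquad r=\min_a\min\Big\{\frac{\langle u_a^{\rm o},e\rangle}{\alpha_a},\frac{\langle v_a^{\rm o},e\rangle}{\beta_a}\Big\}.$$

Initially the queries are orthogonal to the keys. So Fact 4 gives $R^{(0)}\le1+o(1)$ and $r^{(0)}=2^{-1/2}+o(1)$, which also starts the induction.

Since $P_{ab}\ge0$, comparing the equations above with (4.3) yields

$$\partial R\le\mu\tilde O(\epsilon),\qquad\partial r\ge-\mu\tilde O(\epsilon).$$

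By Lemma 4.7(c), $\sum_{t<T}\mu\epsilon=\tilde O(\tau^{-1/12})$. Hence $R\le2$ and $r\ge1/2$ at time $t+1$. This is part (a) at time $t+1$, and the proof is complete. ∎
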